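# Recruitment prediction for multi-centre clinical trials without the gamma assumption: guaranteed coverage and asymptotically shortest intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of trial recruitment when each centre recruits as a homogeneous Poisson process and the rates are an independent sample from a completely unknown distribution. Centres may open at any prescribed times, and may be closed at the census by a prescribed rule based on their own counts. We construct prediction intervals, and upper bounds on the completion time, with at least nominal coverage for every number of centres and every rate distribution. The procedures may return a trivial answer for some data. For convergent designs, and rate distributions with an eventually non-increasing density and more than two moments, we determine the smallest limiting length of any interval for the future total with this guarantee, and our interval attains it. Two-sided intervals of the usual order require the share of unopened centres to lie below an explicit threshold. Lower bounds on recruitment require only that its limit be less than one. When all centres continue over a common horizon, the optimal variance never exceeds the Poisson-gamma variance. If the open centres have different exposures in the limit, the two are equal only for gamma rates, and their ratio can be arbitrarily small.

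**Keywords:** Clinical trial recruitment; Empirical Bayes; Finite-sample coverage; Mixed Poisson process; Prediction interval; Semiparametric efficiency.

## 1 Introduction

Part of the way through a multi-centre trial, the sponsor must decide whether enough patients will be recruited in time, and whether centres should be added or closed. These decisions rest on a prediction interval, so its stated coverage needs to be reliable.

The standard approach is that of Anisimov and Fedorov (2007), in which centres recruit as Poisson processes with gamma-distributed rates. Mountain and Sherlock (2022), henceforth MS, showed that plug-in intervals from this model undercover however many centres there are. They derived an asymptotic correction for centres that open together, and extended it heuristically to staggered openings. Their simulations suggest some robustness to non-gamma rates. They caution that coverage may fail with very few centres, and leave open the prediction of the completion time when centres open after the census.

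Other work changes the parametric family for the rates (Mijoule et al., 2012), lets the rates vary in time (Lan et al., 2019; Urbas et al., 2022; Turchetta et al., 2023), or adds screening (Anisimov and Henderson, 2026). The gamma distribution itself is chosen for convenience. We ask what can be guaranteed, and at what width, when nothing is assumed about the distribution of the rates.

We keep the homogeneous Poisson model and give three results.

1. We construct intervals whose coverage holds for every rate distribution, opening schedule and number of centres. Under the regularity conditions of Section 2.2, no intervals with this guarantee are asymptotically shorter (Theorem 1).
2. Under the same conditions and a common horizon, the gamma is the hardest rate distribution with a given mean and variance. With staggered openings it is the only hardest one. The width obtained by MS is then optimal within the gamma family, but its variance can be reduced at every other regular distribution (Theorem 2).
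3. We give a guaranteed upper bound on the completion time that allows future openings, and find its limiting behaviour (Theorem 3).

The closest earlier theory concerns empirical Bayes prediction of sums. For equal exposures, Robbins (1977) gave unbiased predictors, and Robbins and Zhang (2000) proved them efficient; see Favaro et al. (2026) for recent work. Zhang (2005) obtained general information bounds, and our optimal variance is a bound of his type. With unequal exposures there are many unbiased predictors, and his attainability theorem assumes that the best one can be estimated well enough. We identify an explicit class that reaches the bound, choose within it from the data, and add coverage in finite samples.

Our calibration step is the device of Berger and Boos (1994). The aim of combining guaranteed coverage with efficiency follows Romano and Wolf (2000), who treated a bounded mean. The obstruction caused by unopened centres comes from the contamination argument of Bahadur and Savage (1956). The optimisation that quantifies it resembles the one for the binary predictors of Vovk (2025). Lee et al. (2024) give distribution-free intervals for averages of future exchangeable observations, a setting that does not cover unequal exposures.

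Section 2 sets out the model. Section 3 states the results and describes the method, and Section 4 is a discussion. Proofs are in the appendices.

### 1.1 Notations

| Symbol | Meaning |
|---|---|
| $C$ | number of centres, including those not yet open |
| $\lambda_c$, $G$ | rate of centre $c$, and the distribution of the rates |
| $t_c$, $N_c$ | exposure and count of centre $c$ at the census |
| $s_c(n)$ | future exposure of centre $c$ if $N_c=n$ |
| $N_c^+$, $N_\bullet^+$ | future count at centre $c$, and the total over centres |
| $f_C$ | share of centres with $t_c=0$ |
| $T^+$ | time needed to recruit $n^+$ further patients |

We write $z_p=\Phi^{-1}(1-p)$, and use $\Rightarrow$ and $\xrightarrow{p}$ for convergence in distribution and in probability. Convergence in the Wasserstein metric $W_2$ means weak convergence together with convergence of second moments. The error level $p\in(0,1/2)$ is fixed.

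## 2 Model and prediction set up

### 2.1 Model and data

The rates $\lambda_1,\dots,\lambda_C$ are independent with an arbitrary distribution $G$ on $[0,\infty)$. Independently across centres,
$$
N_c\mid\lambda_c\sim \mathsf{Po}(\lambda_ct_c),\qquad N_c^+\mid \lambda_c,N_c\sim\mathsf{Po}\{\lambda_c s_c(N_c)\}.
$$
The *design* $d_c=(t_c,s_c)$ is known and non-random. We choose the unit of time so that it lies in $\mathcal D=[0,1]\times[0,1]^{\mathbb N_0}$, which is compact in the product topology. The data are $N_1,\dots,N_C$. Given these counts, the arrival times carry no information about the rates.

MS take $s_c\equiv t^+$. A centre that opens at or after the census has $t_c=0$. Closing a centre that has recruited nobody corresponds to $s_c(0)=0$.

Such closures make the gamma assumption more consequential. Suppose all centres have exposure $t$, and the $C_0$ centres without recruits are closed. The Poisson-gamma forecast falls by $C_0t^+\widehat\alpha/(\widehat\beta+t)$, while expected recruitment falls by $C_0t^+\mathbb E[\lambda\mid N=0]$. If the fitted ratio converges to any value other than $\mathbb E[\lambda\mid N=0]$, the forecast is wrong by order $C$.

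### 2.2 Prediction

An interval $\mathcal I$ is *valid* if $\mathbb P_G(N_\bullet^+\in\mathcal I)\ge1-p$ for every $G$. Valid lower bounds for $N_\bullet^+$ and upper bounds for $T^+$ are defined in the same way.

Validity will need no further assumptions. To compare lengths we let $C\to\infty$, with $H_C$ denoting the empirical distribution of the designs.

**Condition (A).** $H_C\Rightarrow H$, $\ f_C\to f:=H(t=0)$, and $H(t>0,\ s\not\equiv0)>0$.

We call $G$ *regular* if it has a finite moment of some order greater than two, and a density that is non-increasing on some half-line $[\lambda_0,\infty)$. Examples are finite mixtures of gamma or lognormal distributions, and all densities with bounded support.

For a generic centre, draw $d\sim H$ and $\lambda\sim G$ independently, and then draw $(N,N^+)$ from the model. Put
$$
V=\mathbb E\,\mathsf{Var}[N^+\mid N,d],\quad J(h)=\mathbb E\,\mathsf{Cov}[N^+,h(\lambda)\mid N,d],\quad I(h)=\mathsf{Var}\,\mathbb E[h(\lambda)\mid N,d],
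$$
and
$$
\sigma^2=V+\sup_h\{2J(h)-I(h)\},\tag{1}
$$
where the supremum is over bounded continuous $h$. The term $V$ is the prediction variance per centre when $G$ is known, and the supremum is the cost of not knowing it. Under (A) and for regular $G$, we have $V\ge\mathbb E[\lambda s(N)]>0$, and Appendix A shows that $\sigma^2<\infty$.

Unopened centres enter through the adjusted level
$$
q(p,f)=\inf_{0<\zeta\le1}\left\{1+\frac{p-\zeta^{1-f}}{\zeta}\right\}
=\begin{cases}p,&f\le p,\\ 1-(1-f)(f/p)^{f/(1-f)},&p<f<1.\end{cases}\tag{2}
$$
The closed form follows by differentiation, and shows that $q$ is continuous.

## 3 Asymptotic analysis and methodology

### 3.1 The shortest valid intervals

**Theorem 1.** *The interval $\mathcal I$ and lower bound $L$ of Section 3.4 are valid for every $C$ and every design. Suppose further that (A) holds and $G$ is regular, and let $q=q(p,f)$.*

1. *We have $(N_\bullet^+-L)/\sqrt C\Rightarrow\mathsf N(z_p\sigma,\sigma^2)$. If $q>0$, then*
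$$|\mathcal I|/\sqrt C\xrightarrow{p}2z_{q/2}\,\sigma .$$
2. *Suppose that $s_c(0)>0$ for every unopened centre. If valid, possibly randomised, intervals $\mathcal I'$ satisfy $\mathbb P_G(|\mathcal I'|\le\ell\sqrt C)\to1$ for a finite $\ell$, then $q>0$ and $\ell\ge2z_{q/2}\,\sigma$.*

Theorem 1 is proved in Appendix C. Part 2 holds at each regular $G$ separately. Even a valid interval designed for one particular $G$ cannot have a smaller limiting length than $\mathcal I$ there.

When $f\le p$, and in particular when all centres are open, the ordinary normal quantile applies. For 90% intervals, formula (2) inflates it by factors of about 1.04, 1.20 and 1.52 at $f=0.15$, $0.20$ and $0.23$, and $q$ vanishes at $f\approx0.239$. The reason is that an unopened centre might have an enormous rate. This possibility cannot harm a lower bound, so $L$ uses the ordinary quantile for every $f<1$.

### 3.2 The role of the gamma distribution

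Suppose that $s_c\equiv t^+$ for all centres. Define
$$
\mu=\mathbb E[\lambda],\qquad \beta=\frac{\mu}{\mathsf{Var}[\lambda]},\qquad \frac1{\beta+t^*}=\int\frac{\mathrm dH}{\beta+t},\qquad \sigma_\Gamma^2=\mu t^+\Big(1+\frac{t^+}{t^*}\Big).
$$
Under the gamma model, with consistent parameter estimates, $t^*$ is the limit of the moment-matched exposure of MS. Their correction then amounts to using the variance $C\sigma_\Gamma^2$.

**Theorem 2.** *Suppose that (A) holds, $s_c\equiv t^+$ and $G$ is regular.*

1. *We have $\sigma^2\le\sigma_\Gamma^2$. Equality holds if and only if $G$ is a gamma distribution or the law of $t$ given $t>0$ under $H$ is a point mass.*
2. *The infimum of $\sigma^2/\sigma_\Gamma^2$ over such $G$ and $H$ is zero.*
3. *Let $G$ be gamma. If intervals $\mathcal I'$ have coverage at least $1-p$ for all gamma distributions, and $\mathbb P_G(|\mathcal I'|\le\ell\sqrt C)\to1$, then $\ell\ge2z_{p/2}\,\sigma_\Gamma$.*

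Theorem 2 is proved in Appendix D. In this setting, with $f\le p$, assuming gamma rates gains nothing to first order even when the assumption is true. When it is false and openings are staggered, our interval is strictly shorter in the limit than one based on $\sigma_\Gamma^2$, and it carries a finite-sample guarantee.

The gain comes from long-running centres. Their counts can be thinned to mimic younger centres, which removes the bias of any nonlinear forecast used for the younger ones.

### 3.3 Time to reach a target

Now let centre $c$ recruit at rate $\lambda_c\rho_c(N_c)$ from time $o_c\in[0,1]$ after the census. Here $\rho_c(n)\in[0,1]$ is prescribed, with zero meaning closure. The design at horizon $y$ has $s_c(n)=\rho_c(n)(y-o_c)_+$. Write $N_\bullet^+(y)$ for the total by time $y$, and let $T^+=\inf\{y:N_\bullet^+(y)\ge n^+\}$.

**Theorem 3.** *The bound $\widehat T$ of Section 3.4 satisfies $\mathbb P_G(T^+\le\widehat T)\ge1-p$ for every $G$, $C$, $n^+$ and schedule.*

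*Suppose further that $G$ is regular and the empirical distribution of $(t_c,o_c,\rho_c)$ converges, and let $a(y)=\lim C^{-1}\mathbb E_G N_\bullet^+(y)$. Suppose that $n^+/C\to a(y_0)$ for some $y_0\in(0,1)$ at which $a'(y_0)$ exists and is positive, and that (A) holds at horizon $y_0$. Then, with $\sigma$ evaluated at that horizon,*
$$
a'(y_0)\sqrt C\,(\widehat T-T^+)\Rightarrow\mathsf N(z_p\sigma,\sigma^2).
$$

Theorem 3 is proved in Appendix E.

### 3.4 Construction of the intervals

The method uses positive constants $\delta,K,k$ and positive integers $m,R$. Validity holds for any choice of these. For the limit results we require
$$
\delta\to0,\quad \frac mC\to0,\quad \frac{K^2}{m\delta}\to0,\quad \frac kK\to0,\quad \frac{\log k}{\log C}\to\frac12,\quad R\to\infty,\quad \frac R{\sqrt C}\to0.
$$
One choice is $\delta=p/\log C$, $m=\lceil C/\log C\rceil$, $K=\sqrt C/(\log C)^2$, $k=K/\log C$ and $R=\lceil\log C\rceil$.

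To *abstain* means to report $\mathcal I=[0,\infty)$, $L=0$ or $\widehat T=\infty$. We abstain if no centre is open.

**An unbiased predictor.** Let $u=(2C)^{-1}\sum_c t_c$ and $\bar\omega=\int(t-u)_+\,\mathrm dH_C$, so that $\bar\omega\ge u$. Set $v_C^0(0,d)=0$ and, for $n\ge1$,
$$
v_C^0(n,d)=\frac{n\,s(n-1)}{\max(t,u)}+\frac{n(t-u)_+}{t\,\bar\omega}\int_{t'<u}\Big(1-\frac{t'}u\Big)\,\mathbb E\,s'\{\mathsf{Bin}(n-1,t'/t)\}\,H_C(\mathrm dd'),\tag{3}
$$
where $d'=(t',s')$ and the second term is zero for $t\le u$. Then $0\le v_C^0\le2n/u$.

By Robbins's identity $\mathbb E[N\psi(N-1)\mid\lambda]=\lambda t\,\mathbb E[\psi(N)\mid\lambda]$, the first term has mean $\min(1,t/u)\,\mathbb E[N^+\mid\lambda,d]$. The same identity and binomial thinning show that the second term, summed over centres, supplies the remainder. Hence
$$
\sum_c\mathbb E[N_c^+-v_C^0(N_c,d_c)\mid\lambda_c=\lambda]=0\quad\text{for every }\lambda.\tag{4}
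$$

**Corrections with mean zero.** Let $x_1,x_2,\dots$ list the rationals in $(0,1)$. Put $g_i(n,t)=(t-x_i)(1-x_i/t)^n$ for $t>x_i$, and zero otherwise. As in Good and Toulmin (1956), the Poisson generating function gives
$$\mathbb E[g_i(N,t)\mid\lambda]=(t-x_i)_+e^{-x_i\lambda}.$$

At least $uC$ centres have $t_c\ge u$. Fix a pilot set $P$ of $m$ of them, reducing $m$ if necessary. Call an array $b=(b_{ci})_{c\le C,\,i\le R}$ *admissible* if
$$
b_{ci}=0\ \ (c\in P),\qquad \sum_i|b_{ci}|\le R\ \ \text{for all }c,\qquad \sum_cb_{ci}(t_c-x_i)_+=0\ \ \text{for all }i.
$$
The predictor
$$
\widehat N_b=\sum_c\Big\{v_C^0(N_c,d_c)+\sum_ib_{ci}\,g_i(N_c,t_c)\Big\}
$$
is then also unbiased in the sense of (4).

**Choice of correction.** For a rate distribution $F$, let $m_2(F)=\int\lambda^2\,\mathrm dF$ and
$$\Psi(F)=\Big(m_2(F),\ x\mapsto\int e^{-x\lambda}\,\mathrm dF\Big)\in\mathbb R\times L^2[0,u].$$
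Let $\widehat\Psi$ be the average over $c\in P$ of $\big(N_c(N_c-1)/t_c^2,\ x\mapsto(1-x/t_c)^{N_c}\big)$. Define
$$
\widehat{\mathcal G}=\Big\{F\text{ on }[0,K]:\ \|\widehat\Psi-\Psi(F)\|^2\le\frac{(K+2/u)^2}{m\delta}\{1+m_2(F)\}\Big\}.\tag{5}
$$
Let $\widehat b$ minimise the convex function
$$S(b)=\sup_{F\in\widehat{\mathcal G}}\mathsf{Var}_F[N_\bullet^+-\widehat N_b]$$
over the compact set of admissible arrays, with $\widehat b=0$ if $\widehat{\mathcal G}$ is empty. Our point forecast is $\widehat N=\widehat N_{\widehat b}$. The data are discrete, so there are no measurability issues.

**Proposition 1.** *Suppose that (A) holds and $G$ is regular. Let $F_C$ be distributions on $[0,K]$ converging to $G$ in $W_2$. Under $F_C$,*
$$
(N_\bullet^+-\widehat N)/\sqrt C\Rightarrow\mathsf N(0,\sigma^2),\qquad S(\widehat b)/C\xrightarrow{p}\sigma^2.
$$

Proposition 1 is proved in Appendix B.

**Calibration.** Let $\gamma$ be the average of $\mathbb P\{\mathsf{Po}(Kt_c)\le k\}$ over the open centres. Abstain if $\max_cN_c>k$, if $\widehat{\mathcal G}$ is empty, or if $\gamma+\delta\ge p$. Otherwise put $q_C=q(p-\gamma,f_C)$. For the two-sided interval, abstain also if $q_C\le\delta$.

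In each row below, $w(F)$ is the least integer $w\ge0$ that meets the requirement, or $\infty$ if there is none, and $\widehat w=\sup_{F\in\widehat{\mathcal G}}w(F)$. The probabilities refer to a repetition of the whole experiment under $F$, including the pilot.

| Requirement on $w$ | Report |
|---|---|
| $\mathbb P_F(\lvert N_\bullet^+-\widehat N\rvert>w)\le q_C-\delta$ | $\mathcal I=[\widehat N-\widehat w,\ \widehat N+\widehat w]$ |
| $\mathbb P_F(N_\bullet^+<\widehat N-w)\le p-\gamma-\delta$ | $L=\widehat N-\widehat w$ |
| $\mathbb P_F(T^+>T_w)\le p-\gamma-\delta$ | $\widehat T=T_{\widehat w}$ |

In the last row, $T_w=\inf\{y\ge0:\widehat N(y)\ge n^++w\}$. The forecast $\widehat N(y)$ uses (3) at horizon $y$, together with a single array $\widehat b$ chosen at the horizon
$$\widetilde y=1\wedge\inf\Big\{y:\sup_{F\in\widehat{\mathcal G}}\mathbb E_FN_\bullet^+(y)\ge n^+\Big\}.$$
Thus $\widehat N(y)$ is continuous and non-decreasing in $y$.

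## 4 Discussion

Within the homogeneous Poisson model, a promise that recruitment will finish by a given date needs no assumption about the distribution of the rates. An informative upper limit on recruitment does need one if many centres are still unopened. When half the centres are unopened, as in the second scenario of MS, inequality (9) below with $\zeta=1/4$ shows that a valid 90% interval is bounded with probability at most 0.4.

Our coverage results hold for every $C$, but the length results are asymptotic. We have not run simulations, and at the size of a typical trial the guaranteed interval may be wide or trivial. Calibration also requires an optimisation over distributions, for which we give no fast algorithm. It can be omitted if pointwise asymptotic coverage is enough. By Proposition 1 and the truncation argument of Appendix C.2, the interval $\widehat N\pm z_{p/2}S(\widehat b)^{1/2}$ has limiting coverage $1-p$ under (A) at each regular $G$.

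We have assumed that the rates are unrelated to the opening schedule and constant in time. For predicting totals, a known time profile can be absorbed into the exposures, as MS observe. Unknown profiles, and closure rules that act before the census, are not covered.

## References

Anisimov, V. V. and Fedorov, V. V. (2007). Modelling, prediction and adaptive adjustment of recruitment in multicentre trials. *Statistics in Medicine* 26.

Anisimov, V. and Henderson, T. (2026). Adaptive stopping and forecasting of screening, rescreening and randomization in multicentre clinical trials. arXiv:2610.39071.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89.

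Bühlmann, H. and Straub, E. (1970). Glaubwürdigkeit für Schadensätze. *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker* 70.

Favaro, S., Fortini, S. and Jana, S. (2026). Poisson empirical Bayes estimation of sums of random variables via minimum-distance methods. arXiv:2610.07190.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Johnson, N. L. (1957). Uniqueness of a result in the theory of accident proneness. *Biometrika* 44.

Lan, Y., Tang, G. and Heitjan, D. F. (2019). Statistical modeling and prediction of clinical trial recruitment. *Statistics in Medicine* 38.

Lee, Y., Tchetgen Tchetgen, E. and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.

Mijoule, G., Savy, S. and Savy, N. (2012). Models for patients' recruitment in clinical trials and sensitivity analysis. *Statistics in Medicine* 31.

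Mountain, R. and Sherlock, C. (2022). Recruitment prediction for multi-centre clinical trials based on a hierarchical Poisson-gamma model: asymptotic analysis and improved intervals. *Biometrics* 78. arXiv:1912.09790.

Robbins, H. (1977). Prediction and estimation for the compound Poisson distribution. *Proceedings of the National Academy of Sciences* 74.

Robbins, H. and Zhang, C.-H. (2000). Efficiency of the u,v method of estimation. *Proceedings of the National Academy of Sciences* 97.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 28.

Turchetta, A., Savy, N., Stephens, D. A., Moodie, E. E. M. and Klein, M. B. (2023). A time-dependent Poisson-Gamma model for recruitment forecasting in multicenter studies. arXiv:2301.03710.

Urbas, S., Sherlock, C. and Metcalfe, P. (2022). Interim recruitment prediction for multi-centre clinical trials. *Biostatistics* 23. arXiv:1910.07965.

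van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Annals of Statistics* 33.

# Appendices

Appendix A shows that the corrections of Section 3.4 are rich enough to reach $\sigma^2$. Appendix B proves Proposition 1, and Appendices C to E prove the three theorems.

## A The best unbiased predictor

We work with the generic centre of Section 2.2. Let $\mathcal H$ be the Hilbert space of square-integrable functions $\phi(N,d)$ with $\mathbb E[\phi\mid d]=0$. Write $\phi^\circ=\phi-\mathbb E[\phi\mid d]$ and $Ah=\mathbb E[h(\lambda)\mid N,d]^\circ$, so that $I(h)=\|Ah\|^2$. Let $\mathcal T$ be the closure of $\{Ah:h\text{ bounded and continuous}\}$. It contains $Ah$ for every $h\in L^2(G)$.

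Call a square-integrable $v(N,d)$ *unbiased* if $\mathbb E[N^+-v\mid\lambda]=0$. Put
$$Q(v)=\mathbb E\,\mathsf{Var}[N^+-v\mid d],\qquad e_v=(v-\mathbb E[N^+\mid N,d])^\circ.$$
Then $Q(v)=V+\|e_v\|^2$. For unbiased $v$ we also have $0=\mathsf{Cov}[N^+-v,h(\lambda)]=J(h)-\langle e_v,Ah\rangle$. Therefore
$$
Q(v)=V+2J(h)-I(h)+\|e_v-Ah\|^2,\tag{6}
$$
and so
$$
Q(v)=\sigma^2+\operatorname{dist}(e_v,\mathcal T)^2.\tag{7}
$$

Let $v^0$ be (3) with $H$ in place of $H_C$, including in $u$ and $\bar\omega$. It is unbiased, so $\sigma^2<\infty$. Let $\mathcal X$ consist of the finite sums $\chi=\sum_ib_i(d)g_i(N,t)$ in which each $b_i$ is continuous and $\int b_i(d)(t-x_i)_+\,\mathrm dH=0$.

**Lemma 1.** *If (A) holds and $G$ is regular, then $\inf_{\chi\in\mathcal X}Q(v^0+\chi)=\sigma^2$.*

*Proof.* Each $\chi\in\mathcal X$ has $\mathbb E[\chi\mid\lambda]=0$, so $\chi^\circ\perp\mathcal T$. We show that every $\phi\in\mathcal H$ orthogonal to $\mathcal X$ lies in $\mathcal T$. The $\chi^\circ$ are then dense in $\mathcal T^\perp$, and (7) gives the result.

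Let $\Pi$ be a Poisson process with rate $\lambda\sim G$, and let $\pi_t(n)=\mathbb P\{\Pi(t)=n\}$. Let $\tau>0$ be the essential supremum of $t$ under $H$.

*Step 1: $\phi$ is a martingale in the exposure.* Put $\nu_d(n)=\pi_t(n)\phi(n,d)$. Orthogonality to $\mathcal X$ implies that, for each rational $x\in(0,\tau)$,
$$
\sum_n\nu_d(n)(1-x/t)^n
$$
is $H$-almost everywhere constant on $\{t>x\}$. Call the constant $W(x)$.

Choose a set $\mathcal D_0\subseteq\{t\le\tau\}$ of full measure on which all these identities hold and $\phi(\cdot,d)$ is centred and square-integrable under $\pi_t$. By continuity, $W$ extends so that $\sum_n\nu_d(n)(1-y)^n=W(ty)$ for all $d\in\mathcal D_0$ and $y\in[0,1]$.

Thus $\nu_d$ depends only on $t$, and we write it as $\nu_t$. Binomial thinning with probability $r$ replaces $y$ by $ry$ in the generating function. So thinning defines $\nu_t$ consistently for every $t<\tau$, and takes $\nu_t$ to $\nu_{rt}$. Since $\Pi(t)$ is a binomial thinning of $\Pi(t')$, this says that
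$$
\frac{\nu_t}{\pi_t}\{\Pi(t)\}=\mathbb E\Big[\frac{\nu_{t'}}{\pi_{t'}}\{\Pi(t')\}\ \Big|\ \Pi(t)\Big],\qquad t\le t',\tag{8}
$$
whenever $\nu_{t'}$ is defined.

*Step 2: approximation by martingales that extend to $\tau$.* The martingale need not be bounded in $L^2$ as $t\uparrow\tau$, so we dilate it. For $r\in[1/2,1)$ and $t\le1$, we claim that
$$\pi_{rt}(n)\le B\,\pi_t(n),\qquad B=e^{\lambda_0}+2.$$
On $\lambda\le2\lambda_0$, the ratio of the Poisson probabilities is $r^ne^{(1-r)\lambda t}\le e^{\lambda_0}$. On $\lambda>2\lambda_0$, substitute $\lambda'=r\lambda>\lambda_0$. The density at $\lambda'/r$ is at most that at $\lambda'$, and the Jacobian is at most 2. This proves the claim.

Let $\phi_r(n,d)=\nu_{rt}(n)/\pi_t(n)$. By the claim, (8) and Jensen's inequality, for $d\in\mathcal D_0$,
$$
\sum_n\frac{\nu_{rt}(n)^2}{\pi_t(n)}\le B\sum_n\frac{\nu_{rt}(n)^2}{\pi_{rt}(n)}\le B\sum_n\frac{\nu_t(n)^2}{\pi_t(n)}.
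$$
Hence $\|\phi_r\|^2\le B\|\phi\|^2$. Dominated convergence in the thinning formula gives $\nu_{rt}(n)\to\nu_t(n)$ as $r\uparrow1$. So $\phi_r\to\phi$ weakly in $\mathcal H$.

Now put $\xi_r=\nu_{r\tau}/\pi_\tau$. It is centred under $\pi_\tau$. It is square-integrable by the same two inequalities, using in the second an exposure in $(r\tau,\tau]$ from $\mathcal D_0$. Thinning gives
$$\phi_r\{\Pi(t),d\}=\mathbb E[\xi_r\{\Pi(\tau)\}\mid\Pi(t)].$$

*Step 3: such martingales lie in $\mathcal T$.* The functions $\mathbb E[h(\lambda)\mid\Pi(\tau)]$, with $h$ bounded and continuous, are dense in $L^2(\pi_\tau)$. Indeed, if $\xi$ is orthogonal to all of them, then $\sum_n\xi(n)(\lambda\tau)^n/n!$ converges absolutely to zero for $G$-almost every $\lambda$. These $\lambda$ form a set of positive Lebesgue measure, so $\xi=0$.

Given a centred $\xi\in L^2(\pi_\tau)$, choose $h_j$ with $\mathbb E[h_j\mid\Pi(\tau)]\to\xi$. For $t\le\tau$, the variables $\lambda$ and $\Pi(t)$ are conditionally independent given $\Pi(\tau)$. Jensen's inequality therefore shows that $Ah_j$ converges in $\mathcal H$ to $\mathbb E[\xi\{\Pi(\tau)\}\mid\Pi(t)]$.

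In particular $\phi_r\in\mathcal T$. A closed subspace is weakly closed, so $\phi\in\mathcal T$. ∎

## B Proof of Proposition 1

### B.1 Continuity of moments

Suppose that $F_j\to G$ in $W_2$ and $d_j\to d$. Couple the rates so that $\lambda_j\to\lambda$ almost surely and in $L^2$. With independent unit Poisson processes $\Pi_1,\Pi_2$, set $N_j=\Pi_1(\lambda_jt_j)$ and $N_j^+=\Pi_2\{\lambda_js_j(N_j)\}$.

These counts converge almost surely to $(N,N^+)$. They are bounded by $\Pi_1(\lambda_j)+\Pi_2(\lambda_j)$, whose squares are uniformly integrable. Hence continuous functions of $(d_j,\lambda_j,N_j,N_j^+)$ of at most linear growth converge in $L^2$. Their conditional expectations given $N_j$ also converge in $L^2$: they converge on each event $\{N=n\}$ of positive probability, and their squares are uniformly integrable by Jensen's inequality.

For each $n$, we have $v_C^0(n,\cdot)\to v^0(n,\cdot)$ uniformly. This is because $u$ has a positive limit and the integrands in (3), including their outer factor, are equicontinuous. Since $\mathcal D$ is compact, all the second moments used below converge uniformly in $d$ to continuous limits. Their averages under $(F_C,H_C)$ therefore converge to their values under $(G,H)$.

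### B.2 The confidence set

The estimator $\widehat\Psi$ is unbiased. For $N\sim\mathsf{Po}(\theta)$ we have $\mathbb E[N^2(N-1)^2]=\theta^4+4\theta^3+2\theta^2$. Thus, for $F$ on $[0,K]$,
$$
\mathbb E_F\|\widehat\Psi-\Psi(F)\|^2\le(K+2/u)^2\{1+m_2(F)\}/m.
$$
Markov's inequality gives $\mathbb P_F(F\notin\widehat{\mathcal G})\le\delta$, for every $C$.

Let $E_C$ be the event $\{F_C\in\widehat{\mathcal G}\}$. On $E_C$, every $F\in\widehat{\mathcal G}$ satisfies
$$
\|\Psi(F)-\Psi(F_C)\|\le\frac{K+2/u}{\sqrt{m\delta}}\Big\{\sqrt{1+m_2(F)}+\sqrt{1+m_2(F_C)}\Big\}.
$$
The leading factor tends to zero. Along any sequence of such $F$, the second moments are therefore bounded and converge to $m_2(G)$. The sequence is tight, and each weak limit has the same Laplace transform as $G$ on an interval, so equals $G$. It follows that there are constants $\epsilon_C\to0$ such that, on $E_C$,
$$\widehat{\mathcal G}\subseteq\mathcal B_C:=\{F\text{ on }[0,K]:W_2(F,G)\le\epsilon_C\}.$$

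### B.3 The limiting variance and distribution

Write $D_b=N_\bullet^+-\widehat N_b$. Identity (6) holds with an average over centres in place of $H$, and with $F_C$ in place of $G$. Using each fixed $h$ in turn, Section B.1 gives
$$
\liminf_C\ \inf_{b\text{ admissible}}\ \mathsf{Var}_{F_C}[D_b]/C\ge\sigma^2.
$$

Conversely, fix $\eta>0$. Lemma 1 provides $\chi=\sum_i b_ig_i$ with $Q(v^0+\chi)\le\sigma^2+\eta$. We may discard terms with $H(t>x_i)=0$. For $c\notin P$ set $b_{ci}=b_i(d_c)-\eta_{Ci}$, where the constants $\eta_{Ci}$ enforce the linear constraints. These constants tend to zero, so the array is admissible for large $C$. By Section B.1,
$$\sup_{F\in\mathcal B_C}\mathsf{Var}_F[D_b]/C\to Q(v^0+\chi).$$

On $E_C$ we have $\mathsf{Var}_{F_C}[D_{b'}]\big|_{b'=\widehat b}\le S(\widehat b)\le S(b)$. So the first two of these quantities are $C\{\sigma^2+o(1)\}$, uniformly on $E_C$.

Since $D_b$ has mean zero, it is the sum of its centred contributions $\xi_c$ from the centres. The pilot contributions do not depend on $b$, and their sum is $O_p(\sqrt m)=o_p(\sqrt C)$. Given the pilot data, the remaining contributions to $D_{\widehat b}$ are independent and centred. On $E_C$ their total variance is $C\{\sigma^2+o(1)\}$.

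Moreover, $|\xi_c|\le B'(1+N_c+N_c^+)+2R$ for a constant $B'$. Uniform integrability and $R=o(\sqrt C)$ give Lindeberg's condition. The Lindeberg–Feller theorem thus applies along any sequence of pilot outcomes in $E_C$. Since $\mathbb P_{F_C}(E_C)\to1$, the proposition follows. ∎

## C Proof of Theorem 1

### C.1 Validity

We may assume that the levels in the calibration table are positive, since otherwise the method always abstains. Suppose first that the rate distribution $F$ is supported on $[0,K]$. On $\{F\in\widehat{\mathcal G}\}$ we have $\widehat w\ge w(F)$. By Section B.2, the error probability is therefore at most $q_C$ for $\mathcal I$, and at most $p-\gamma$ for $L$ and for $\widehat T$.

Now let $G$ be arbitrary, and call a rate *large* if it exceeds $K$. Among the open centres, the position of the highest rate is uniform and independent of its value, if ties are broken at random. Hence
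$$
\mathbb P_G(\text{some open centre has a large rate, and }\max_cN_c\le k)\le\gamma.
$$
This settles the case $G([0,K])=0$. Otherwise let $F$ be $G$ conditioned on $[0,K]$, and put $\zeta=G([0,K])^C$.

With probability $\zeta$ no rate is large, and the experiment then has its law under $F$. With probability $\zeta^{1-f_C}-\zeta$ there are large rates, but only at unopened centres. Thus, by (2),
$$
\mathbb P_G(N_\bullet^+\notin\mathcal I)\le\gamma+\zeta q_C+\zeta^{1-f_C}-\zeta\le p.
$$

For the one-sided bounds, condition on no open centre having a large rate. The open centres then have rates from $F$. The unopened centres have rates from $G$, which is stochastically larger. Raising their rates leaves the data unchanged, increases $N_\bullet^+$ and decreases $T^+$. The conditional error is therefore at most $p-\gamma$, and the total error is at most $p$. This proves the validity of both $L$ and $\widehat T$.

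### C.2 Proof of Part 1

By (A), the share of centres with $0<t_c\le\eta$ has upper limit at most $H(0<t\le\eta)$, which vanishes as $\eta\downarrow0$. For $t_c>\eta$, the probability $\mathbb P\{\mathsf{Po}(Kt_c)\le k\}$ tends to zero uniformly. Hence $\gamma\to0$ and $q_C\to q$.

Since $G$ has more than two moments and $k=C^{1/2+o(1)}$, a union bound shows that $\max_c\lambda_c\le K$ and $\max_cN_c\le k$ with probability tending to one. Let $F_C$ be $G$ conditioned on $[0,K]$. The experiments under $G$ and $F_C$ differ by $o(1)$ in total variation, and $F_C\to G$ in $W_2$. So the conclusions of Proposition 1 also hold under $G$, and $F_C\in\widehat{\mathcal G}\subseteq\mathcal B_C$ with probability tending to one.

Proposition 1 applies to every sequence chosen from the sets $\mathcal B_C$. Consequently $w(F)/\sqrt C$ converges uniformly over $\mathcal B_C$. Its limit is $z_p\sigma$ for the lower bound, and $z_{q/2}\sigma$ for the interval when $q>0$. The same limits hold in probability for $\widehat w/\sqrt C$, which proves Part 1.

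### C.3 Proof of Part 2

*Contamination.* Take any rate distribution $F$ and any $\zeta\in(0,1]$. Replace each rate by a constant $\Lambda$, independently with probability $1-\zeta^{1/C}$. If only unopened centres are affected, the data have their law under $F$. If at least one of them is affected, $N_\bullet^+$ tends to infinity in probability as $\Lambda\to\infty$. Validity for the contaminated distribution therefore gives
$$
\zeta\,\mathbb P_F(N_\bullet^+\notin\mathcal I')+(\zeta^{1-f_C}-\zeta)\,\mathbb P_F(\mathcal I'\text{ is bounded})\le p.\tag{9}
$$

Fix a bounded continuous $h$ with $\int h\,\mathrm dG=0$. For $\theta\in\mathbb R$ and large $C$, let $\mathrm dG_\theta=(1+\theta h/\sqrt C)\,\mathrm dG$. The log-likelihood ratio of the complete experiment, including the rates, is
$$
\frac\theta{\sqrt C}\sum_ch(\lambda_c)-\frac{\theta^2}2\int h^2\,\mathrm dG+o_p(1).\tag{10}
$$
These alternatives are contiguous, so $|\mathcal I'|\le\ell\sqrt C$ with probability tending to one under $G_\theta$. Applying (9) and (2),
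$$
\limsup_C\ \mathbb P_{G_\theta}(N_\bullet^+\notin\mathcal I')\le q\quad\text{for every }\theta.\tag{11}
$$

*The limit experiment.* With conditional expectations taken under $G$, define
$$
U_C=\frac1{\sqrt C}\sum_c\{N_c^+-\mathbb E[N_c^+\mid N_c]\},\qquad \Delta_C=\frac1{\sqrt C}\sum_c\mathbb E[h(\lambda_c)\mid N_c],
$$
and $\Delta_C'=C^{-1/2}\sum_ch(\lambda_c)-\Delta_C$. Let $M_C$ be the midpoint of $\mathcal I'$, centred and scaled in the same way as $N_\bullet^+$ is in $U_C$. Set $M_C=0$ if there is no midpoint.

Given the data and any randomisation, $(U_C,\Delta_C')$ is a sum of independent centred vectors. By Section B.1 and the weak law for uniformly integrable arrays, its conditional covariance converges in probability. The limit has variances $V$ and $\int h^2\,\mathrm dG-I(h)$, and covariance $J(h)$. The conditional Lindeberg sums tend to zero in mean.

Hence, along a subsequence, $(M_C,\Delta_C,U_C,\Delta'_C)\Rightarrow(M,\Delta,U,\Delta')$ with $M\in[-\infty,\infty]$. Here $\Delta\sim\mathsf N(0,I(h))$, and $(U,\Delta')$ is Gaussian and independent of $(M,\Delta)$.

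By (10) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $G_\theta$ is this law reweighted by $\exp\{\theta(\Delta+\Delta')-\theta^2\int h^2\,\mathrm dG/2\}$. Under the reweighted law, $U\sim\mathsf N(\theta J(h),V)$ is independent of $(M,\Delta)$, and the latter pair has likelihood $\exp\{\theta\Delta-\theta^2I(h)/2\}$. By (11) and the portmanteau theorem,
$$\mathbb P_\theta(|U-M|\le\ell/2)\ge1-q\quad\text{for every }\theta.$$

Average this inequality over $\theta\sim\mathsf N(0,1/\eta)$. Given $(M,\Delta)$, the variable $U$ is then normal with variance
$$
V+\frac{J(h)^2}{I(h)+\eta}\ \ge\ V+2J(h)-I(h)-\eta.
$$
A normal distribution gives most mass to an interval of fixed length when the interval is centred at its mean. Letting $\eta\downarrow0$ and taking the supremum over $h$ yields $1-q\le2\Phi\{\ell/(2\sigma)\}-1$. Hence $q>0$ and $\ell\ge2z_{q/2}\sigma$. ∎

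## D Proof of Theorem 2

### D.1 Proof of Part 1

Consider the linear predictor, of the type used by Bühlmann and Straub (1970),
$$v(n,d)=\frac{\kappa n}{\beta+t},\qquad\kappa=\frac{t^+(\beta+t^*)}{t^*}.$$
It is unbiased, because $\int\kappa t/(\beta+t)\,\mathrm dH=t^+$. Conditioning on $\lambda$,
$$
Q(v)=\mu t^++\int\Big\{\frac{\mu\kappa^2t}{(\beta+t)^2}+\frac\mu\beta\Big(t^+-\frac{\kappa t}{\beta+t}\Big)^2\Big\}\mathrm dH=\mu t^++\frac\mu\beta\,t^+(\kappa-t^+)=\sigma_\Gamma^2.
$$
So $\sigma^2\le\sigma_\Gamma^2$ by (7).

We have $e_v=\kappa\psi-t^+A\lambda$, where $\psi=(N-\mu t)/(\beta+t)$ and $A\lambda=\mathbb E[\lambda\mid N,d]-\mu\in\mathcal T$. Equality therefore holds exactly when $\psi\in\mathcal T$.

If $G$ is gamma, then $\psi=A\lambda\in\mathcal T$. If $t$ takes values only in $\{0,\tau\}$, then $\psi\in\mathcal T$ by Step 3 of Lemma 1.

Conversely, suppose that $\psi\in\mathcal T$ and the law of $t$ given $t>0$ is not a point mass. Then $\psi\perp\mathcal X$, so (8) applies to $\psi$ for some $0<t<t'$. Using
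$$\mathbb E[\Pi(t')\mid\Pi(t)=n]=n+(t'-t)\,\mathbb E[\lambda\mid\Pi(t)=n],$$
it reduces to
$$
\mathbb E[\lambda\mid\Pi(t)=n]=\frac{\beta\mu+n}{\beta+t},\qquad n\ge0.
$$
This characterises the gamma distribution (Johnson, 1957). To see why, note that the left side is the ratio of successive moments of the distribution proportional to $e^{-\lambda t}G(\mathrm d\lambda)$. That distribution has the moments of $\mathsf{Gam}(\beta\mu,\beta+t)$, which determine it. Hence $G=\mathsf{Gam}(\beta\mu,\beta)$.

### D.2 Proof of Part 2

Take $t^+=1$, and let $t$ equal $\eta\in(0,1)$ or $1$ with equal probability. Let $G$ be uniform on $[\Lambda,\Lambda+1]\cup[2\Lambda,2\Lambda+1]$. As $\Lambda\to\infty$ we have $\beta\to0$, so
$$\sigma_\Gamma^2/\mu\to1+\frac{1+\eta}{2\eta}>\frac1{2\eta}.$$

Let $g(n)=\Lambda$ for $n\le3\Lambda\eta/2$, and $g(n)=2\Lambda$ otherwise. Put $\bar g(n)=\mathbb E\,g\{\mathsf{Bin}(n,\eta)\}$. The predictor that equals $g(n)$ at $t=\eta$ and $2n-\bar g(n)$ at $t=1$ is unbiased.

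Poisson tail bounds show that $g\{\Pi(\eta)\}$ selects the wrong component with probability exponentially small in $\Lambda$. So $\mathbb E[(g\{\Pi(\eta)\}-\lambda)^2]=O(1)$. By Jensen's inequality, the same holds for $\bar g\{\Pi(1)\}$.

Up to terms bounded in $L^2$, the prediction errors at the two exposures are therefore $N^+-\lambda$ and $(N^+-\lambda)-2(N-\lambda)$. Their variances are $\mu$ and $5\mu$. By (7), $\sigma^2\le3\mu+O(\sqrt\mu)$. Hence $\limsup_{\Lambda\to\infty}\sigma^2/\sigma_\Gamma^2\le6\eta$, and $\eta$ is arbitrary.

### D.3 Proof of Part 3

Take $h(\lambda)=\lambda-\mu$, and let $\mathrm dG_\theta\propto e^{\theta\lambda/\sqrt C}\,\mathrm dG$. For large $C$ these are gamma distributions, and (10) holds. The coverage assumption gives (11) with $p$ in place of $q$.

The limit-experiment argument of Section C.3 applies to this $h$, which has linear growth. Since $e_v=(\kappa-t^+)Ah$, we have
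$$V+J(h)^2/I(h)=V+\|e_v\|^2=\sigma_\Gamma^2.$$
The bound $\ell\ge2z_{p/2}\sigma_\Gamma$ follows. ∎

## E Proof of Theorem 3

Validity was proved in Section C.1. For the limit, work under any sequence $F_C$ as in Proposition 1. Let $a_C(y)=\mathbb E_{F_C}N_\bullet^+(y)$ and $D(y)=N_\bullet^+(y)-\widehat N(y)$. By Section B.1, $a_C/C\to a$ on $[0,1]$. These functions are convex, so the slopes of $a_C/C$ on any shrinking neighbourhood of $y_0$ converge to $a'(y_0)$.

*The error at $y_0$.* On $E_C$ we have $\widehat{\mathcal G}\subseteq\mathcal B_C$, so $\widetilde y\to y_0$ uniformly on that event. Changing the horizon from $y_0$ to $\widetilde y$ changes $D_b$ by a variable that does not depend on $b$. Its variance is $o(C)$, uniformly over $\mathcal B_C$. Thus $\widehat b$ minimises $S(b)^{1/2}$ at horizon $y_0$ up to $o(\sqrt C)$. This suffices for the argument of Section B.3, so
$$D(y_0)/\sqrt C\Rightarrow\mathsf N(0,\sigma^2).$$

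*Nearby horizons.* Let $X(y)$ denote either $\sum_c\lambda_c\rho_c(N_c)(y-o_c)_+$ or the uncorrected forecast $\widehat N_0(y)$. Both have mean $a_C(y)$. Each is a sum of independent Lipschitz functions, with derivatives bounded by $\lambda_c$ and $2N_c/u$ respectively. Therefore
$$
\mathbb E\sup_{|y-y_0|\le\eta}\big|(X-a_C)(y)-(X-a_C)(y_0)\big|\le\int_{y_0-\eta}^{y_0+\eta}\mathbb E|X'(y)-a_C'(y)|\,\mathrm dy=O(\eta\sqrt C).
$$
Given the rates and the data, $N_\bullet^+(y)$ is a Poisson process whose compensator is the first choice of $X$. By Doob's inequality, the expected oscillation of the compensated process on this interval is $O(\sqrt{\eta C})$.

The correction $\widehat N-\widehat N_0$ does not depend on $y$. So, for any random $y_C\xrightarrow{p}y_0$,
$$
D(y_C)=D(y_0)+o_p(\sqrt C),\qquad (N_\bullet^+-a_C)(y_C)=(N_\bullet^+-a_C)(y_0)+o_p(\sqrt C).\tag{12}
$$

*Inversion.* The correction is $O_p(\sqrt C)$, since it is the difference of two prediction errors of that order at $y_0$. Hence $\widehat N(y)/C$ and $N_\bullet^+(y)/C$ both converge in probability to $a(y)$. By monotonicity, $T^+\xrightarrow{p}y_0$, and $T_w\xrightarrow{p}y_0$ whenever $w=O_p(\sqrt C)$.

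With probability tending to one, $\widehat N(T_w)=n^++w$. The first relation in (12) then gives
$$
N_\bullet^+(T_w)-n^+=w+D(y_0)+o_p(\sqrt C).\tag{13}
$$
For $w=x\sqrt C$, it follows that $\mathbb P_{F_C}(T^+>T_w)\to\Phi(-x/\sigma)$. This holds along every permitted sequence $F_C$. As in Section C.2, we conclude that under $G$ the probability of abstaining tends to zero and $\widehat w/\sqrt C\xrightarrow{p}z_p\sigma$.

Finally, $n^+=N_\bullet^+(T^+)$ whenever $T^+$ is finite. By the second relation in (12), the left side of (13) at $w=\widehat w$ equals
$$
a_C(\widehat T)-a_C(T^+)+o_p(\sqrt C)=C\{a'(y_0)+o_p(1)\}(\widehat T-T^+)+o_p(\sqrt C).
$$
Dividing (13) by $\sqrt C$ gives the stated limit. ∎
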